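# UNCOUPLED STRONGLY CONVERGENT METHODS FOR NONMONOTONE VARIATIONAL INEQUALITIES UNDER A MINTY-TYPE CONDITION

Claude

*Autonomous unpublished manuscript*

*We study variational inequalities on a product of closed convex subsets of Hilbert spaces, where each block of variables observes only its own component of the operator. The existence of a Minty solution is relaxed to the existence of an unknown separable Lyapunov function that is smooth, coercive, uniformly convex on bounded sets and compatible with the constraints. We give two methods whose whole sequence converges strongly to a solution, using one evaluation and one projection per iteration and no communication between blocks. The first treats continuous operators under a growth bound and tolerates noise. With one block and exact values, the growth bound is not needed. The second treats Lipschitz operators with a strongly convex Lyapunov function, requires no problem constants, and gives every block bounded regret. As an application, we obtain uncoupled convergence to a Nash equilibrium in a class of finite games that includes all games with a unique correlated equilibrium.*

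**Keywords:** Variational inequalities, Minty condition, uncoupled dynamics, strong convergence, correlated equilibrium.

**MSC2020:** 47J25, 65K15, 91A26.

## 1. Introduction

Fix a real Hilbert space $H$, a nonempty closed convex set $C\subset H$ and a continuous map $\Gamma\colon C\to H$. The variational inequality asks for $\bar x\in C$ with

$$\langle\Gamma(\bar x),x-\bar x\rangle\ge0\quad\text{for all }x\in C.\tag{1}$$

Its solutions form the set $S$. A *Minty point* is a point $x_*\in C$ with $\langle\Gamma(x),x-x_*\rangle\ge0$ for all $x\in C$, and these points form the set $S_D$. Continuity gives $S_D\subset S$. When the inclusion is strict, the usual Fejér argument does not show that the iterates have a limit, and they can circle forever (Example 4.1).

Ye and He [2] obtained convergence of the whole sequence in $\mathbb R^n$ from $S_D\ne\emptyset$ alone, by projecting onto all the separating half-spaces found so far. Burachik and Díaz Millán [3] treated set-valued maps. Li, Zhu and Postolache [1, Theorem 3.1] combined these half-spaces with a Tseng step. Their theorem is stated in Hilbert space, but its proof extracts a norm convergent subsequence from a bounded sequence and therefore uses $\dim H<\infty$. More recently, ellipsoid methods for approximate solutions under the Minty condition were developed in [4, 5].

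All these methods are centralized, because their half-spaces involve every coordinate of the iterate and of $\Gamma$. In games and other multi-agent problems one has

$$H=H_1\times\dots\times H_m,\qquad C=C_1\times\dots\times C_m,\qquad\Gamma=(\Gamma^1,\dots,\Gamma^m),$$

and no agent has this information. We call a method *uncoupled* (compare [6]) if, in each round $k$, block $i$ chooses $x_k^i\in C_i$ and then observes only $\Gamma^i(x_k)$, possibly with noise. Every problem (1) has this form with $m=1$.

The closest uncoupled convergence theorems, due to Mertikopoulos and Zhou [7] and to Hsieh, Antonakopoulos and Mertikopoulos [8], are finite-dimensional and require *every* solution to be a Minty point. For games with a nonnegative sum of regrets, Anagnostides, Panageas, Farina and Sandholm [9] showed that optimistic methods have square-summable steps. This yields approximate equilibria, but does not by itself yield a limit. Convergence is known for the special class of finite harmonic games [10].

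We show that one Minty point suffices for uncoupled strong convergence, and that it can be replaced by an unknown convex Lyapunov function, called a *certificate* (Definition 2.1).

- If $\Gamma$ is continuous, has a certificate and obeys a growth bound, then Algorithm 3.1 converges strongly to a solution, almost surely when there is noise (Theorem 3.1). For a Minty point the bound means linear growth. For $m=1$ and exact values it can be dropped. Thus the conclusion of [1, Theorem 3.1] is reached in every Hilbert space under a strictly weaker hypothesis.
- If $\Gamma$ is Lipschitz and has a strongly convex certificate, for example if $S_D\neq\emptyset$, then the parameter-free Algorithm 3.2 converges strongly, with square-summable residuals and bounded regret (Theorem 3.2). In the Euclidean setting, this removes the assumption $S=S_D$ from the convergence guarantee of [8].
- Both methods give convergence to a Nash equilibrium in every finite game in which no correlated equilibrium gives a player strictly more than her best fixed action (Theorem 3.3). Such games need not have a Minty point. The randomized search procedure of Germano and Lugosi [11] converges in generic finite games, whereas our class involves no genericity assumption.

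The main tool is a merging rule that each block applies to its own trajectory. It recalls elastic averaging [12], while its thresholds recall the play operator of hysteresis theory [13]. Testing gradient play against gradient fields, as certificates do, appears in [14]. Other borrowed ingredients are credited where they are used.

Section 2 introduces certificates and collects auxiliary facts. Section 3 contains the algorithms and their analysis, and Section 4 gives examples.

## 2. Preliminaries

Write $P_i$ for the projection onto $C_i$, so that $P_C=(P_1,\dots,P_m)$. Projections are nonexpansive, and $x=P_iy$ if and only if $x\in C_i$ and $\langle y-x,x-u\rangle\ge0$ for all $u\in C_i$. The residual $r(x)=x-P_C(x-\Gamma(x))$ is continuous and vanishes exactly on $S$.

A convex function $f$ is *uniformly convex on bounded sets* if, for every bounded set $B$, every $\rho>0$ and every $t\in(0,1)$,

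$$\inf\{(1-t)f(y)+tf(a)-f((1-t)y+ta):\ y,a\in B,\ \|y-a\|\ge\rho\}>0.$$

In finite dimension this is the same as strict convexity. A differentiable convex function $f$ on $H_i$ is *compatible* with $C_i$ if

$$\langle y-P_iy,\nabla f(P_iy)\rangle\ge0\quad\text{for all }y\in H_i.\tag{2}$$

This is automatic when $C_i=H_i$. It also holds for $f=\frac12\|\cdot-u\|^2$ with $u\in C_i$.

**Definition 2.1.** A *certificate* for (1) is a function $W(x)=\sum_iW_i(x^i)$ with the following properties.

(a) Each $W_i\colon H_i\to[0,\infty)$ has a Lipschitz gradient, is uniformly convex on bounded sets, is compatible with $C_i$, and tends to $\infty$ as $\|x^i\|\to\infty$.

(b) $\langle\Gamma(x),\nabla W(x)\rangle\ge0$ for all $x\in C$.

If $x_*\in S_D$, then $\frac12\|x-x_*\|^2$ is a strongly convex certificate. More generally, $\frac12\sum_i\omega_i\|x^i-x_*^i\|^2$ is one whenever $x_*\in C$ and weights $\omega_i>0$ satisfy

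$$\sum_i\omega_i\langle\Gamma^i(x),x^i-x_*^i\rangle\ge0\quad\text{for all }x\in C.\tag{3}$$

The algorithms below never use $W$.

**Lemma 2.1.** *Let $f\ge0$ be convex and compatible with $C_i$, with an $\ell$-Lipschitz gradient. Then $\|\nabla f\|^2\le2\ell f$, and for all $x,h\in H_i$,*

$$f(P_i(x-h))\le f(x)-\langle h,\nabla f(x)\rangle+\tfrac\ell2\|h\|^2.$$

*Proof.* The right side is an upper bound for $f(x-h)$. Taking $h=\nabla f(x)/\ell$ gives the first claim. Convexity and (2) give $f(P_iy)\le f(y)$, which proves the second. □

We also use the following elementary fact. Let $f$ be $\mu$-strongly convex, $\alpha\ge1$, $\beta\ge0$ and $w=(\alpha p+\beta q)/(\alpha+\beta)$. Then

$$\alpha f(p)+\beta f(q)-(\alpha+\beta)f(w)\ \ge\ \frac\mu2\,\frac{\alpha\beta}{\alpha+\beta}\|p-q\|^2\ \ge\ \frac\mu2\|w-p\|^2.\tag{4}$$

The first inequality is an equality for $f=\|\cdot\|^2$ and $\mu=2$.

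**Lemma 2.2** (Robbins and Siegmund [15])**.** *Let $U_k,\alpha_k,\gamma_k$ be nonnegative random variables adapted to a filtration $(\mathcal F_k)$. Suppose that $\sum_k(\alpha_k+\gamma_k)<\infty$ almost surely and*

$$\mathbb E[U_{k+1}\mid\mathcal F_k]\le(1+\alpha_k)U_k+\gamma_k.$$

*Then $U_k$ converges almost surely to a finite limit.*

## 3. Main results

We begin with the rule shared by both algorithms. The block index is omitted when only one block is involved.

Put $\theta_j=2^{-j}$ for $j\ge1$, and fix nondecreasing positive integers $J_k\to\infty$. Each block keeps *anchors* $a_{k,j}$, $j\ge1$, all equal to its starting point when $k=0$. Only the first $J_k$ anchors can have moved by round $k$, so $J_k+1$ vectors suffice to store them. The sequence $J_k$ may grow arbitrarily slowly.

**Merging rule** (round $k$; the input is a point $y_k$ and a mass $M\ge1$)

**Step 1.** If $\|y_k-a_{k,j}\|\le\theta_j$ for all $j\le J_k$, return $y_k^+=y_k$ and keep all anchors.

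**Step 2.** Otherwise *select* the smallest $j\le J_k$ with $\|y_k-a_{k,j}\|>\theta_j$, and return

$$y_k^+=\frac{My_k+\theta_ja_{k,j}}{M+\theta_j}.$$

Set $a_{k+1,j}=y_k^+$ and keep the other anchors.

For a convex function $f$ on the block, define

$$\Lambda_k(f)=\sum_{j\ge1}\theta_jf(a_{k,j}),\qquad D_k(f)=Mf(y_k)+\Lambda_k(f)-Mf(y_k^+)-\Lambda_{k+1}(f),$$

and put $d_k=D_k(\|\cdot\|^2)$. Note that $\Lambda_0(f)$ is the value of $f$ at the starting point.

**Lemma 3.1.** *For arbitrary inputs, the merging rule has the following properties.*

(a) *If no index is selected, then $D_k(f)=0$. If $j$ is selected, then*

$$D_k(f)=Mf(y_k)+\theta_jf(a_{k,j})-(M+\theta_j)f(y_k^+)\ge0.$$

(b) *We have $d_k\ge\|y_k^+-y_k\|^2$, and $d_k\ge\theta_j^3/2$ if $j$ is selected. If $f$ is $\mu$-strongly convex, then $D_k(f)\ge\mu d_k/2$.*

(c) *If each index is selected only finitely often, then $y_k$ and $y_k^+$ converge strongly to the same point.*

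*Proof.* Part (a) follows from the definition and convexity. Part (b) follows from (4) and $M\theta_j/(M+\theta_j)\ge\theta_j/2$.

For (c), fix $j$. For all large $k$ we have $J_k\ge j$, and none of the indices $1,\dots,j$ is selected. For these $k$ the anchor $a_{k,j}$ is constant and $\|y_k-a_{k,j}\|\le\theta_j$. Hence a tail of $(y_k)$ has diameter at most $2\theta_j$. As $j$ is arbitrary, $(y_k)$ is a Cauchy sequence.

All anchors lie in the convex hull of the starting point and the points $y_k$. This set has a finite diameter $R$. For the same large $k$ we get $\|y_k^+-y_k\|\le\theta_jR$, so $y_k^+-y_k\to0$. □

**Algorithm 3.1** (run by each block $i$, with common step sizes $\lambda_k>0$)

**Step 0.** Choose $x_0^i\in C_i$, place all anchors there, and set $k=0$.

**Step 1.** Observe an estimate $g_k^i$ of $\Gamma^i(x_k)$, and compute $y_k^i=P_i(x_k^i-\lambda_kg_k^i)$.

**Step 2.** Apply the merging rule to $y_k^i$ with mass $1$, and call the result $x_{k+1}^i$.

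**Step 3.** Increase $k$ by one and go to Step 1.

**Remark 3.1.** All points stay in $C_i$ by convexity. Different blocks merge at different times and with different anchors. The distance from one block to its part of a Minty point need not decrease, but a merge never increases $f(y)+\Lambda(f)$, whatever the convex function $f$. For this reason the blocks need no coordination.

We assume that $x_0$ is deterministic and that $g_k=\Gamma(x_k)+b_k+\xi_k$. Here $b_k$ is $\mathcal F_k$-measurable, $\xi_k$ is $\mathcal F_{k+1}$-measurable, and

$$\|b_k\|\le\beta_k,\qquad\mathbb E[\xi_k\mid\mathcal F_k]=0,\qquad\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le\sigma_k^2.\tag{5}$$

The numbers $\lambda_k,\beta_k,\sigma_k$ are deterministic and satisfy

$$\sum_k\lambda_k=\infty,\qquad\sum_k\big(\lambda_k\beta_k+\lambda_k^2(1+\sigma_k^2)\big)<\infty.\tag{6}$$

When the observations are random, we take $H$ separable. Exact observations correspond to $\beta_k=\sigma_k=0$. In that case $H$ is arbitrary and the arguments below are deterministic.

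**Proposition 3.1.** *Assume* (5) *and* (6)*. Let $W$ be a certificate such that, for some $\kappa>0$,*

$$\|\Gamma(x)\|^2\le\kappa(1+W(x))\quad\text{for all }x\in C.\tag{7}$$

*Then the sequence $(x_k)$ of Algorithm* 3.1 *converges strongly, almost surely.*

*Proof.* Let $\ell$ be a common Lipschitz constant of the gradients $\nabla W_i$. Put

$$U_k=W(x_k)+\sum_i\Lambda_k^i(W_i),\qquad\bar D_k=\sum_iD_k^i(W_i)\ge0.$$

By the definition of $D_k^i$ and Lemma 2.1,

$$U_{k+1}+\bar D_k=U_k+W(y_k)-W(x_k)\le U_k-\lambda_k\langle g_k,\nabla W(x_k)\rangle+\tfrac\ell2\lambda_k^2\|g_k\|^2.\tag{8}$$

We have $\langle\Gamma(x_k),\nabla W(x_k)\rangle\ge0$ and $\|\nabla W(x_k)\|\le\sqrt{2\ell U_k}\le\ell+U_k$. Moreover, (5) and (7) give

$$\mathbb E[\|g_k\|^2\mid\mathcal F_k]\le3\big(\kappa(1+U_k)+\beta_k^2+\sigma_k^2\big).$$

Consequently,

$$\mathbb E[U_{k+1}+\bar D_k\mid\mathcal F_k]\le(1+e_k)U_k+e_k,$$

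where $e_k$ is a constant multiple of $\lambda_k\beta_k+\lambda_k^2(1+\beta_k^2+\sigma_k^2)$. This sequence is summable by (6). Taking expectations shows that $\sup_k\mathbb EU_k<\infty$, and then that $\sum_k\mathbb E\bar D_k<\infty$. Together with Lemma 2.2, this shows that almost surely $(U_k)$ is bounded and $\bar D_k\to0$.

Fix such an outcome. The equality in (8) gives $W(y_k)\le U_{k+1}+\bar D_k$. Hence $(y_k)$ is bounded by coercivity, and so is the set of all anchors. By Lemma 3.1(a) and uniform convexity on bounded sets, each selection of $j$ in block $i$ contributes to $\bar D_k$ at least a positive amount that does not depend on $k$. Thus each block selects each index only finitely often, and Lemma 3.1(c) applies. □

**Proposition 3.2.** *Under the assumptions of Proposition* 3.1*, the limit $\bar x$ of $(x_k)$ belongs to $S$ almost surely.*

*Proof.* The derivation of (8) did not use Definition 2.1(b). We may therefore repeat it with $\frac12\|\cdot-u\|^2$ in place of $W$, for any $u\in C$. Summation gives, for every outcome,

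$$\sum_{k<T}\lambda_k\langle g_k,x_k-u\rangle\le\|x_0-u\|^2+\frac12\sum_{k<T}\lambda_k^2\|g_k\|^2.\tag{9}$$

The estimates in the preceding proof show that $\sum_k\lambda_k^2\|g_k\|^2$ has finite expectation. In particular, each $x_k$ is square integrable.

Apply Lemma 2.2 to the squared norms of the martingales

$$\sum_{k<T}\lambda_k\xi_k\qquad\text{and}\qquad\sum_{k<T}\lambda_k\langle\xi_k,x_k\rangle.$$

The conditional increments of these squared norms are at most $\lambda_k^2\sigma_k^2$ and $\lambda_k^2\sigma_k^2\|x_k\|^2$, which are almost surely summable. So both martingales are almost surely bounded. Also $\sum_k\lambda_k\|b_k\|<\infty$. Outside one null set, (9) now yields

$$\sup_T\sum_{k<T}\lambda_k\langle\Gamma(x_k),x_k-u\rangle<\infty\quad\text{for every }u\in C.$$

The inner products converge to $\langle\Gamma(\bar x),\bar x-u\rangle$. Since $\sum_k\lambda_k=\infty$, this limit cannot be positive. □

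The two propositions prove our first main result.

**Theorem 3.1.** *Let $\Gamma$ be continuous, and let* (1) *have a certificate satisfying* (7)*. This holds, in particular, if $S_D\ne\emptyset$ and $\sup_{x\in C}\|\Gamma(x)\|/(1+\|x\|)<\infty$. Under* (5) *and* (6)*, the sequence generated by the uncoupled Algorithm* 3.1 *converges strongly to a point of $S$, almost surely.*

**Corollary 3.1.** *Let $m=1$, let $H$ be any real Hilbert space, and let $\Gamma$ be continuous with a certificate. Run Algorithm* 3.1 *with $\lambda_k=1/(k+1)$ and $g_k=\Gamma(x_k)/\max\{1,\|\Gamma(x_k)\|\}$. Then $(x_k)$ converges strongly to a point of $S$.*

*Proof.* The map $\Gamma/\max\{1,\|\Gamma\|\}$ is continuous and bounded. It has the same solutions and the same certificates as $\Gamma$. □

For Lipschitz operators, the steps need not vanish or agree between blocks. The next method uses Tseng's correction [16] with the previous operator value, as in [17]. Its adaptive step and its pull towards the starting point follow [8, 18]. The new step is the merge.

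**Algorithm 3.2** (run by each block $i$; the block index is omitted)

**Step 0.** Choose $z_0\in C_i$ and place all anchors there. Set $g_{-1}=0$, $M_0=1$ and $k=0$.

**Step 1.** Compute $x_k=P_i(z_k-g_{k-1}/M_k)$. Observe $g_k$ and put $\Delta_k=g_k-g_{k-1}$.

**Step 2.** Compute

$$v_k=x_k-\frac{\Delta_k}{M_k},\qquad M_{k+1}=\sqrt{M_k^2+\|\Delta_k\|^2},\qquad y_k=\frac{M_kv_k+(M_{k+1}-M_k)z_0}{M_{k+1}}.$$

**Step 3.** Apply the merging rule to $y_k$ with mass $M_{k+1}$, and call the result $z_{k+1}$.

**Step 4.** Increase $k$ by one and go to Step 1.

For one block, define

$$Q_T=\sum_{k<T}\|\Delta_k\|^2=M_T^2-1,\qquad B_T=\sum_{k<T}\frac{\|\Delta_k\|^2}{M_k},$$

$$N_T=\sum_{k<T}\big(\|z_k-x_k\|^2+\|y_k-v_k\|^2+d_k\big).$$

The *regret* of the block against $u\in C_i$ is $\operatorname{Reg}_T(u)=\sum_{k<T}\langle g_k,x_k-u\rangle$.

**Proposition 3.3.** *Let $f\ge0$ be $\mu$-strongly convex and compatible with $C_i$, with an $\ell$-Lipschitz gradient. For arbitrary observations $g_k$, Algorithm* 3.2 *satisfies*

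$$\sum_{k<T}\langle g_k,\nabla f(x_k)\rangle\le(1+M_T)f(z_0)+\frac\ell2B_T-\frac\mu2N_T\tag{10}$$

*and*

$$\sum_{1\le k<T}\|x_k-x_{k-1}\|^2\le4(N_T+B_T).\tag{11}$$

*Proof.* Put $n_k=M_k(z_k-x_k)-g_{k-1}$. Step 1 and (2) give $\langle n_k,\nabla f(x_k)\rangle\ge0$, and Step 2 gives $g_k+n_k=M_k(z_k-v_k)$. By strong convexity and the Lipschitz continuity of $\nabla f$,

$$\begin{aligned}\langle g_k,\nabla f(x_k)\rangle&\le M_k\langle z_k-x_k,\nabla f(x_k)\rangle+M_k\langle x_k-v_k,\nabla f(x_k)\rangle\\&\le M_kf(z_k)-M_kf(v_k)-\frac\mu2\|z_k-x_k\|^2+\frac\ell2\,\frac{\|\Delta_k\|^2}{M_k},\end{aligned}$$

where we used $M_k\ge1$. Next, (4) and Lemma 3.1(b) give

$$\begin{aligned}M_kf(v_k)+(M_{k+1}-M_k)f(z_0)&\ge M_{k+1}f(y_k)+\tfrac\mu2\|y_k-v_k\|^2,\\M_{k+1}f(y_k)+\Lambda_k(f)&\ge M_{k+1}f(z_{k+1})+\Lambda_{k+1}(f)+\tfrac\mu2d_k.\end{aligned}$$

Combine these three estimates and sum over $k<T$. The nonnegative quantities $M_kf(z_k)+\Lambda_k(f)$ telescope, and the first of them equals $2f(z_0)$. This proves (10).

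For (11), write

$$x_k-x_{k-1}=(x_k-z_k)+(z_k-y_{k-1})+(y_{k-1}-v_{k-1})+(v_{k-1}-x_{k-1}).$$

Then use $\|z_k-y_{k-1}\|^2\le d_{k-1}$ and $\|v_{k-1}-x_{k-1}\|^2\le\|\Delta_{k-1}\|^2/M_{k-1}$. □

**Theorem 3.2.** (a) *Let $\Gamma$ be Lipschitz on $C$, and let* (1) *have a strongly convex certificate, as it does when $S_D\ne\emptyset$ or* (3) *holds. Suppose that every block runs Algorithm* 3.2 *with $g_k^i=\Gamma^i(x_k)$. Then $(x_k)$ converges strongly to a point of $S$, and*

$$\sum_k\|r(x_k)\|^2<\infty,\qquad\sup_T\operatorname{Reg}^i_T(u)<\infty\quad\text{for all }i\text{ and }u\in C_i.$$

(b) *If a block runs Algorithm* 3.2 *on arbitrary observations with $\|g_k\|\le G$, then for every $u\in C_i$,*

$$\operatorname{Reg}_T(u)\le\big(\|z_0-u\|^2+1+G\big)\sqrt{1+4G^2T}.$$

*Proof.* (a) Let $L$ be a Lipschitz constant of $\Gamma$. Write $\bar Q_T,\bar B_T,\bar N_T$ for the sums of $Q_T^i,B_T^i,N_T^i$ over the blocks. Add the inequalities (10) with $f=W_i$. The left side is nonnegative by Definition 2.1(b), and $M_T^i\le1+\bar Q_T^{1/2}$. Hence, with $c_1$ independent of $T$,

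$$\bar N_T\le c_1\big(1+\bar Q_T^{1/2}+\bar B_T\big).\tag{12}$$

By (11), the Lipschitz condition and (12), there is a constant $c_2$ such that

$$\bar Q_T\le\|\Gamma(x_0)\|^2+4L^2(\bar N_T+\bar B_T)\le c_2\big(1+\bar Q_T^{1/2}+\bar B_T\big).\tag{13}$$

Suppose that $\bar Q_T\to\infty$. If $Q_T^i$ is bounded, so is $B_T^i\le Q_T^i$. If $Q_T^i\to\infty$, then $1/M_k^i\to0$, and so $B_T^i=o(Q_T^i)$. Therefore $\bar B_T=o(\bar Q_T)$, which contradicts (13).

It follows that $\bar Q_T$, $\bar B_T$, $\bar N_T$ and all the masses are bounded. In particular, $\sum_kd_k^i<\infty$ for each $i$. By Lemma 3.1(b), each block selects each index only finitely often, so $(z_k)$ converges strongly by Lemma 3.1(c). Since $z_k-x_k\to0$, the sequence $(x_k)$ has the same limit $\bar x\in C$.

In each block the vector $n_k$ from the preceding proof satisfies $x_k=P_i(x_k+n_k)$. Thus

$$\|x_k-P_i(x_k-g_k)\|\le\|n_k+g_k\|\le M_k\|z_k-x_k\|+\|\Delta_k\|.$$

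The right side is square-summable. Hence $\sum_k\|r(x_k)\|^2<\infty$ and $r(\bar x)=0$. The regret bound is (10) with $f=\frac12\|\cdot-u\|^2$.

(b) Here $\|\Delta_k\|\le2G$, so $M_T\le\sqrt{1+4G^2T}$ and $M_{k+1}\le(1+2G)M_k$. Therefore

$$\frac{\|\Delta_k\|^2}{M_k}=\frac{M_{k+1}^2-M_k^2}{M_k}\le(2+2G)(M_{k+1}-M_k),$$

and $B_T\le(2+2G)M_T$. Insert this into (10) with $f=\frac12\|\cdot-u\|^2$. □

We now apply both theorems to finite games. Player $i$ has a finite action set $A_i$ and a cost function $c_i$ on $A=\prod_iA_i$, extended multilinearly to mixed strategies. Nash equilibria are the solutions of (1) on the product of simplices, with $\Gamma^i(x)=c_i(\cdot,x^{-i})$. For a probability distribution $\nu$ on $A$ and $s,t\in A_i$, put

$$R^i_{st}(\nu)=\sum_{a\in A,\ a_i=s}\nu(a)\big(c_i(a)-c_i(t,a_{-i})\big).$$

The distribution $\nu$ is a *correlated equilibrium* if all these numbers are nonpositive. The sum $\sum_sR^i_{st}(\nu)$ is what player $i$ saves by ignoring her recommendation and always playing $t$. We consider the following condition.

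**(G)** For every correlated equilibrium $\nu$ and every player $i$, some $t\in A_i$ satisfies $\sum_sR^i_{st}(\nu)=0$.

At a Nash equilibrium, this equality holds for every $t$ in the support of player $i$'s strategy. Hence (G) holds whenever the correlated equilibrium is unique. It also follows from (3), by evaluating (3) at pure profiles and averaging with respect to $\nu$.

Each player will update a matrix of transition rates and play its stationary distribution, a standard device for internal regret [19]. The multipliers used below are the dual vectors of Myerson [20], which Viossat [21] applied to games with a unique correlated equilibrium.

Let $K_i$ be the closed convex set of matrices $p=(p_{st})_{s,t\in A_i}$ of the form $p_{st}=w_t+q_{st}$, where $w$ is a probability vector and $q\ge0$. For $h\in\mathbb R^{A_i}$ put

$$(\mathcal L_ph)_t=h_t\sum_sp_{ts}-\sum_sh_sp_{st}.$$

Let $\pi_i(p)$ be a probability vector with $\mathcal L_p\pi_i(p)=0$. It exists because every finite Markov chain has a stationary distribution. On $K=\prod_iK_i$ define

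$$F^i_{st}(p)=x^i_s\big(c_i(t,x^{-i})-c_i(s,x^{-i})\big),\qquad x=\pi(p)=(\pi_i(p^i))_i.$$

**Proposition 3.4.** *The map $\pi$ is uniquely defined and Lipschitz, and $F$ is bounded and Lipschitz. If $\bar p$ solves the variational inequality for $F$ on $K$, then $\pi(\bar p)$ is a Nash equilibrium. Under* (G)*, this variational inequality has a Minty point.*

*Proof.* Let $p\in K_i$ and $\sum_sh_s=0$. Then

$$(\mathcal L_ph)_t=h_t\Big(1+\sum_sq_{ts}\Big)-\sum_sh_sq_{st},$$

so $\|\mathcal L_ph\|_1\ge\|h\|_1$ by the triangle inequality. For stationary vectors $x,x'$ of $p,p'\in K_i$, this gives

$$\|x-x'\|_1\le\|\mathcal L_p(x-x')\|_1=\|\mathcal L_{p-p'}x'\|_1\le2\sum_{s,t}|p_{st}-p'_{st}|.$$

The assertions about $\pi$ follow. Those about $F$ hold because $F$ is a polynomial in $\pi(p)$, which ranges in a compact set.

Adding a nonnegative matrix to an element of $K_i$ keeps it in $K_i$. At a solution $\bar p$, every entry of $F(\bar p)$ is therefore nonnegative. This says that every action used with positive probability is a best reply.

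Assume (G). For each $i$ there is a single action $t_i$ that gives equality in (G) for all correlated equilibria. Otherwise we could choose, for each $t\in A_i$, a correlated equilibrium with $\sum_sR^i_{st}<0$, and their average would violate (G).

The minimum of $\sum_{i,s}R^i_{st_i}(\nu)$ over the nonempty polytope of correlated equilibria is thus $0$. Linear programming duality gives multipliers $q^i_{st}\ge0$ such that, with $p^i_{*,st}=\mathbf 1_{\{t=t_i\}}+q^i_{st}$,

$$\sum_{i,s,t}p^i_{*,st}R^i_{st}(\nu)\ge0\quad\text{for every probability distribution }\nu\text{ on }A.$$

Clearly $p_*\in K$. For $p\in K$, stationarity gives $\langle F(p),p\rangle=0$. Also $F^i_{st}(p)=-R^i_{st}(\nu)$ for the product distribution $\nu$ defined by $\pi(p)$. Hence $\langle F(p),p-p_*\rangle\ge0$. □

**Theorem 3.3.** *Consider a finite game satisfying* (G)*, for instance one with a unique correlated equilibrium. Let $p_k^i\in K_i$ denote the iterates of player $i$, and put $x_k^i=\pi_i(p_k^i)$.*

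(a) *Suppose that each player plays $x_k^i$, observes her vector $c_i(\cdot,x_k^{-i})$, and runs Algorithm* 3.2 *on $K_i$ with observations $F^i(p_k)$. Then $(x_k)$ converges to a Nash equilibrium.*

(b) *Put $\delta_k=(k+1)^{-1/3}$ and $\lambda_k=(k+1)^{-3/4}$. Suppose that the players independently draw actions $a_i$ with probabilities $\tilde x^i_{k,s}=(1-\delta_k)x^i_{k,s}+\delta_k/|A_i|$. Each observes only her realized cost $c_i(a)$ and runs Algorithm* 3.1 *on $K_i$ with*

$$g^i_{k,st}=x^i_{k,s}(\hat c_t-\hat c_s),\qquad\hat c_s=\frac{\mathbf 1_{\{a_i=s\}}\,c_i(a)}{\tilde x^i_{k,s}}.$$

*Then $(\tilde x_k)$ converges almost surely to a Nash equilibrium.*

*Proof.* Part (a) follows from Proposition 3.4 and Theorem 3.2.

In (b), the conditional mean of $\hat c_s$ is $c_i(s,\tilde x_k^{-i})=c_i(s,x_k^{-i})+O(\delta_k)$, and its conditional second moment is $O(1/\delta_k)$. So (5) holds for $F$ with $\beta_k=O(\delta_k)$ and $\sigma_k^2=O(1/\delta_k)$. Condition (6) holds because

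$$\lambda_k\delta_k=(k+1)^{-13/12},\qquad\lambda_k^2/\delta_k=(k+1)^{-7/6}.$$

Proposition 3.4 and Theorem 3.1 show that $(x_k)$ converges almost surely to a Nash equilibrium. Finally, $\tilde x_k-x_k\to0$. □

## 4. Examples

The first example shows that the merging step cannot be omitted from Algorithm 3.1. The other two show that our hypotheses cover problems with $S_D=\emptyset$.

**Example 4.1.** Identify $C=\mathbb R\times\mathbb R$ with the complex plane, and put

$$\rho(x)=\min\{1,\max\{0,|x|-1\}\},\qquad\Gamma(x)=\big(\rho(x)^2+\mathrm i\rho(x)\big)x.$$

This map is Lipschitz, $0\in S_D$, and $S$ is the closed unit disc. Take exact observations, steps $\lambda_k\le1/4$ satisfying (6), and $1<|x_0|\le2$. Write $\rho_k=\rho(x_k)$. Without merging,

$$x_{k+1}=(1-\lambda_k\rho_k^2-\mathrm i\lambda_k\rho_k)x_k.$$

The modulus of the multiplier lies between $1-\lambda_k\rho_k^2$ and $1$. By induction, $1<|x_k|\le2$ and $\rho_{k+1}\ge\rho_k(1-2\lambda_k\rho_k)>0$.

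Convergence to a solution would force $\rho_k\to0$, and hence $\sum_k\lambda_k\rho_k=\infty$. But step $k$ turns the iterate clockwise through the angle $\arctan\big(\lambda_k\rho_k/(1-\lambda_k\rho_k^2)\big)$. These angles would tend to zero and have an infinite sum, which rules out convergence. With merging, Theorem 3.1 gives convergence to a solution.

**Example 4.2.** On $\mathbb R\times\mathbb R$, let $\Gamma(s,t)=(\varphi(t),-\varphi(s))$ with $\varphi(s)=s+\arctan s$. Then $S=\{0\}$. The function

$$\langle\Gamma(s,t),(s,t)\rangle=s\arctan t-t\arctan s$$

takes both signs, so $S_D=\emptyset$. If it is negative at a trial point $\vartheta$ of [1, Algorithm 3.1], then the stored half-space $\{x:\langle\Gamma(\vartheta),x-\vartheta\rangle\le0\}$ permanently excludes the only solution.

On the other hand, $W(s,t)=\int_0^s\varphi+\int_0^t\varphi$ is a strongly convex certificate, since $\langle\Gamma,\nabla W\rangle=0$. Both of our algorithms therefore converge to $0$. For $\varphi=\arctan$, the corresponding certificate is not strongly convex, and Theorem 3.1 still applies.

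**Example 4.3.** Consider the following game of Moulin and Vial [22]. The entries are payoffs, that is, negatives of costs:

$$\begin{pmatrix}(3,3)&(1,1)&(4,1)\\(1,4)&(5,2)&(0,0)\\(1,1)&(0,0)&(2,5)\end{pmatrix}.$$

Iterated strict dominance removes row 3, column 2, row 2 and column 3. The upper left profile is thus the unique correlated equilibrium, and Theorem 3.3 applies.

A point $x_*$ satisfying (3) would be a Nash equilibrium, hence this profile. At the other two diagonal profiles, (3) would read $-4\omega_1+2\omega_2\ge0$ and $2\omega_1-4\omega_2\ge0$. No positive weights satisfy both inequalities.

## 5. Conclusions

Convergence of the whole sequence under the Minty condition does not require a coordinator who collects separating half-spaces. A merging rule applied separately in each block gives strong convergence for Lipschitz operators, and for continuous operators of linear growth. It also works with the more general certificates specified in Theorems 3.1 and 3.2.

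The rule uses a number of anchors that tends to infinity, although arbitrarily slowly, and no rate for $\|x_k-\bar x\|$ is claimed. We leave open whether the growth condition (7) can be removed for uncoupled methods with at least two blocks.

## REFERENCES

[1] X. Li, L.-J. Zhu, M. Postolache, Tseng-type subgradient methods for solving nonmonotone variational inequalities, U.P.B. Sci. Bull., Series A, 85 (2023), Iss. 2.

[2] M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, Comput. Optim. Appl., 60 (2015), 141-150.

[3] R. S. Burachik, R. Díaz Millán, A projection algorithm for non-monotone variational inequalities, Set-Valued Var. Anal., 28 (2020), 149-166.

[4] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[5] A. Soleymani, G. Farina, P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691.

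[6] S. Hart, A. Mas-Colell, Uncoupled dynamics do not lead to Nash equilibrium, Amer. Econ. Rev., 93 (2003), 1830-1836.

[7] P. Mertikopoulos, Z. Zhou, Learning in games with continuous action sets and unknown payoff functions, Math. Program., 173 (2019), 465-507.

[8] Y.-G. Hsieh, K. Antonakopoulos, P. Mertikopoulos, Adaptive learning in continuous games: optimal regret bounds and convergence to Nash equilibrium, Proc. COLT, 2021.

[9] I. Anagnostides, I. Panageas, G. Farina, T. Sandholm, On last-iterate convergence beyond zero-sum games, Proc. ICML, 2022.

[10] D. Legacci, P. Mertikopoulos, C. H. Papadimitriou, G. Piliouras, B. S. R. Pradelski, No-regret learning in harmonic games: extrapolation in the face of conflicting interests, Proc. NeurIPS, 2024.

[11] F. Germano, G. Lugosi, Global Nash convergence of Foster and Young's regret testing, Games Econom. Behav., 60 (2007), 135-154.

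[12] S. Zhang, A. Choromanska, Y. LeCun, Deep learning with elastic averaging SGD, Proc. NeurIPS, 2015.

[13] M. A. Krasnosel'skii, A. V. Pokrovskii, Systems with Hysteresis, Springer, Berlin (1989).

[14] M. Ş. Ahunbay, First-order (coarse) correlated equilibria in non-concave games, arXiv preprint (2024).

[15] H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: Optimizing Methods in Statistics, Academic Press (1971), 233-257.

[16] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim., 38 (2000), 431-446.

[17] Y. Malitsky, M. K. Tam, A forward-backward splitting method for monotone inclusions without cocoercivity, SIAM J. Optim., 30 (2020), 1451-1472.

[18] H. Fang, N. J. A. Harvey, V. S. Portella, M. P. Friedlander, Online mirror descent and dual averaging: keeping pace in the dynamic case, Proc. ICML, 2020.

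[19] A. Blum, Y. Mansour, From external to internal regret, J. Mach. Learn. Res., 8 (2007), 1307-1324.

[20] R. B. Myerson, Dual reduction and elementary games, Games Econom. Behav., 21 (1997), 183-202.

[21] Y. Viossat, Is having a unique equilibrium robust?, J. Math. Econom., 44 (2008), 1152-1160.

[22] H. Moulin, J.-P. Vial, Strategically zero-sum games: the class of games whose completely mixed equilibria cannot be improved upon, Internat. J. Game Theory, 7 (1978), 201-221.
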